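# Hub saturation in unlabeled scale-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unlabeled configuration model is the uniform distribution over network structures with given degrees. We determine its entropy and typical structure for degree sequences that have a bounded moment of some order above one and a positive fraction of nodes of degree at least three. Our main result is that hubs saturate. Let the minimum degree $\delta\ge1$ be held by a positive fraction of the $n$ nodes. If $\delta=1$, or if $\delta\ge2$ and the degrees follow a power law with exponent $2<\gamma<\gamma_c=2+1/(\delta-1)$, then every node of degree $d$ has $\min(d,K)+o(K)$ neighbors with distinct neighborhoods. The cutoff $K$ is explicit, of order $\sqrt n$ for $\delta=1$ and $n^{1-1/\delta}$ otherwise. For power laws with a noncritical exponent $\gamma>2$, the labeled and unlabeled models are asymptotically equal in total variation if and only if $\delta\ge3$ and $\gamma>\gamma_c$. We compute the entropy up to $o(n)$, and find that its conjectured leading term is correct exactly when nodes of degree at most one are a vanishing fraction. Finally, under the same moment bound in expectation, a typical network in the canonical unlabeled model cannot contain positive fractions of both leaves and nodes of degree at least three.

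## I. Introduction

Hubs are the most conspicuous feature of real networks, and the configuration model (CM) is the usual way to account for them. It comes in two versions. The *labeled* CM is uniform over the simple graphs on $\{1,\dots,n\}$ in which node $i$ has degree $d_i$. The *unlabeled* CM is uniform over the isomorphism classes of these graphs. Paton *et al.* [1] argued that a null model of network structure should be of the second kind. For scale-free degrees with average $\bar k$, they conjectured that its entropy is $S_U\approx(\bar k/2-1)\,n\log n$.

What does an unlabeled scale-free network look like, and when can a labeled one stand in for it? Evnin and Krioukov [2] found a first-order transition in unlabeled Erdős–Rényi graphs, and asked whether hubs and low-degree nodes cause critical phenomena in the CM as well. The closest rigorous work decides whether labeled CM graphs are symmetric, and counts unlabeled ones when symmetries are negligible [3–5]. In sparse graphs it requires the largest degree to be $\ll\sqrt n$, and the asymmetry theorem in [5] requires it to be $\ll n^{1/12}$. A power law with exponent $\gamma<3$ has hubs far above $\sqrt n$.

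Here we show that the unlabeled CM imposes a cutoff of its own on these hubs. Call two nodes *twins* if they have the same neighbors. However large the degree of a hub is, it has only about $K$ neighbors up to twins, and it spends its remaining links on redundant copies. Hubs cross this cutoff at the critical exponents $\gamma_c=3,\frac52,\frac73,\dots$, depending on the minimum degree $\delta$ (Table I).

In Section II we state our assumptions and explain where the cutoff comes from. In Section III we derive bounds on symmetries that remain valid in the presence of large hubs. In Section IV we use them to compute the entropy, which settles the conjecture in [1], and to show that the canonical model defined there is unstable in the presence of leaves.

Our main results are in Sections V and VI. They are the saturation law for hubs and the resulting criterion for the equivalence of the two models. Section VII discusses implications and open problems.

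| | $\delta=1$ | $\delta=2$ | $\delta\ge3$ |
|---|---|---|---|
| Prefactor of $n\log n$ in $S_U$ | $\bar k/2-1+p_1/2$ | $\bar k/2-1$ | $\bar k/2-1$ |
| Cutoff $K$ | $\sqrt M$ | $M/\sqrt{2n_2}$ | $M/(\delta!\,n_\delta)^{1/\delta}$ |
| Critical exponent $\gamma_c$ | $3$ | $3$ | $2+1/(\delta-1)$ |
| Distance if $\gamma>\gamma_c$ | $\to1$ | bounded away from $0$ | $\to0$ |
| Distance if $2<\gamma<\gamma_c$ | $\to1$ | $\to1$ | $\to1$ |

*Table I. The unlabeled CM with scale-free degrees, as defined in Section II. The distance is the total variation distance between the distributions of network structure in the labeled and unlabeled models.*

**Notations and conventions.** There are $n_k=p_kn$ nodes of degree $k$. *Leaves* are nodes of degree 1, and $M=\sum_{k\ge2}kn_k$. The *volume* of a set of nodes is the sum of their degrees. We write $(t)_r=t(t-1)\cdots(t-r+1)$, and $\langle\cdot\rangle$ for expectation. The symbols $\ll$, $\sim$, and $\approx$ mean that a ratio tends to 0, stays between positive constants, and tends to 1. The positive constants $c,C$ may change from line to line, $n$ is large, and *whp* means with probability tending to 1.

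## II. Labeled vs. unlabeled configuration model

A degree sequence $d_1\ge\dots\ge d_n$ with even sum is *admissible* if, for some constants $a\in(1,2]$ and $A$,

$$\sum_v d_v^a\le An,\qquad \sum_{k\ge3}n_k\ge n/A. \tag{1}$$

It has *minimum degree* $\delta$, a fixed positive integer, if in addition $d_n=\delta$ and $n_\delta\ge n/A$. Such a sequence is *scale-free* with exponent $\gamma>2$ if

$$d_i=(n/i)^{1/(\gamma-1)}n^{o(1)}\quad\text{uniformly in }i. \tag{2}$$

Independent degrees with probabilities proportional to $k^{-\gamma}$ for $k\ge\delta$, one of them adjusted for parity, satisfy these conditions whp.

By Hölder's inequality, $s$ nodes have volume at most $s^{1-1/a}(An)^{1/a}$. We use the following consequence throughout: *in any graph with degrees at most $d_v$, the nodes within a bounded distance of a set of size $n^{1-c}$ have volume at most $n^{1-c'}$, for some $c'>0$.*

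As in the sampling algorithm for bounded degrees in [6], it helps to set low-degree nodes aside. Let $V$ be the set of nodes of degree at least 2. Let $\mathcal H$ be the set of simple graphs $H$ on $V$ with $\deg_H v\le d_v$ and with at most $n_1$ *free stubs* in total, where $v$ has $d_v-\deg_Hv$ free stubs. We recover the network by attaching a leaf to each free stub, pairing the remaining leaves, and adding the isolated nodes.

Unlabeled networks are therefore the orbits on $\mathcal H$ of the group $\Sigma$ of permutations of $V$ that preserve the prescribed degrees. Let

$$\Omega=\{(H,\sigma):H\in\mathcal H,\ \sigma\in\Sigma,\ \sigma H=H\}.$$

Every orbit contributes $|\Sigma|$ pairs. Hence a uniform pair gives a uniform unlabeled network, a standard device [7], and

$$e^{S_U}=|\Omega|\Big/\prod_{k\ge2}n_k!. \tag{3}$$

The cutoff can now be guessed. Suppose a hub has $f$ ordinary neighbors. Giving up two of them multiplies the number of ways to wire the network by about $f^2/M$, and the two leaves that replace them can be attached in exactly one way. The exchange is favorable until $f=\sqrt M$. Without leaves, $\delta$ hubs can share twins of degree $\delta$, and the corresponding factor is $\delta!\,n_\delta(f/M)^\delta$. This suggests

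$$K=\begin{cases}\sqrt M,&\delta=1,\\ M/(\delta!\,n_\delta)^{1/\delta},&\delta\ge2.\end{cases} \tag{4}$$

To turn this guess into a proof, we must show that no other symmetry competes with leaves and twins.

## III. Symmetries

All degree sequences in this section are admissible, and the estimates are uniform given $a$ and $A$.

### A. An upper bound for labeled counts

We start with a switching argument of the type used in [8, 9]. For a vector $\mathbf b\le\mathbf d$ with sum $|\mathbf b|$, let $g(\mathbf b)$ be the number of labeled simple graphs with these degrees, and let $\tilde g(\mathbf b)=g(\mathbf b)\prod_vb_v!$. Counting pairings of stubs gives $\tilde g(\mathbf b)\le(|\mathbf b|-1)!!$.

Let $\mathbf b'\le\mathbf d$ be obtained by adding one to $b_u$ and one to $b_v$, where $u=v$ is allowed. In a graph with degrees $\mathbf b$, take an oriented edge $ww'$ at distance at least 2 from $u$ and $v$, and replace it by $uw$ and $vw'$. Naming the two new neighbors undoes this operation, so

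$$(|\mathbf b|-n^{1-c})\,\tilde g(\mathbf b)\le\tilde g(\mathbf b'). \tag{5}$$

From now on, vectors are indexed by $V$. Let $g_0$ be the largest $g(\mathbf b)$ with $|\mathbf b|\ge M-1$. Then $g_0\le|\mathcal H|$, because $n_1\ge1$ if $M$ is odd. Iterating (5) from a matching on about $n/\log^2n$ nodes, and comparing with the pairing bound, gives

$$g_0=e^{o(n)}(M/e)^{M/2}\Big/\prod_{v\in V}d_v!. \tag{6}$$

Let $\rho=1$ if $M$ is even and $\rho=n$ otherwise. Then, uniformly in $\mathbf r$,

$$g(\mathbf d-\mathbf r)\le\rho\,g_0\,(1+o(1))^{|\mathbf r|}\,\frac{\prod_v(d_v)_{r_v}}{\sqrt{(M)_{|\mathbf r|}}}. \tag{7}$$

For $|\mathbf r|\le M/2$ this follows by iterating (5). For larger $|\mathbf r|$ it follows from (6) and the pairing bound.

### B. Defects and their weights

Given $(H,\sigma)\in\Omega$, let $W$ be the set of nodes moved by $\sigma$. The *defect* $X$ of the pair consists of $\sigma$ and the set $E$ of edges that meet $W$. Its *components* are those of $H[W]$, each taken with its edges to fixed nodes. Any $\sigma$-invariant union of components is again a defect. Put $r_u=d_u$ for $u\in W$, and let $r_v$ be the number of edges of $E$ at $v\notin W$.

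Take parameters $x\le1-c$, $L\sim n$, and $y_v\ge0$. If $W$ contains $j$ nodes of degree 2, the *weight* of the defect is

$$\omega(X)=\frac{x^j}{(n_2)_j}\prod_{u\in W,\ d_u\ge3}\frac{d_u!}{L^{d_u/2}}\ \prod_{v\notin W}\Big(\frac{y_v}{\sqrt L}\Big)^{r_v}. \tag{8}$$

For $y_v=d_v$ and suitable $x$ and $L$, the number of pairs with defect $X$ and with $q_v$ free stubs at each fixed node $v$ is at most

$$g(\mathbf d-\mathbf r-\mathbf q)\le\rho\,g_0\,\omega(X)\prod_{v\notin W}(d_v/\sqrt L)^{q_v}. \tag{9}$$

To see this, split the falling factorial in the denominator of (7) after $2j$ factors. The first part satisfies
$$2^j(n_2)_j\big/\sqrt{(M)_{2j}}\le[2n_2/(M-1)]^j\le(1-c)^j.$$
For the rest, use $(M-2j)_i\ge[(M-2j)/e]^i$ and $M-2j\ge3n/A$.

When summing weights, we may forget the labels of the moved nodes of degree 2 and the action of $\sigma$ on them, provided we drop the factor $1/(n_2)_j$. Indeed, if $m$ permutations of these nodes preserve $E$, then there are at most $(n_2)_j/m$ labelings, with at most $m$ actions for each.

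We next fix the scales. Let $\kappa=2$, or let $\kappa=\delta$ if the sequence has minimum degree $\delta\ge3$. The choice $\kappa=2$ is always allowed. Fix $\beta\in(1/a,1)$, then a sufficiently small $\theta>0$, and set

$$R=n^{1/\kappa},\quad Q=n/R,\quad D=R^\beta,\quad T=\lceil Qn^{-\theta}\rceil,\quad Y=Qn^{2\kappa\theta},$$

$$B=\{v:d_v>D\},\qquad h=1+\sum_{v\in V}\min(1,d_v/Q)^2.$$

Here $Q$ is the order of the cutoff, and $T$ and $Y$ are slightly below and above it. By (1), $|B|\le AQR^{1-a\beta}$ and $h\le1+AnQ^{-a}\le1+AR^{2-a}$. Since $2-a\le1/a<\beta$ and $D^{\kappa-1}=Q^\beta$, we have

$$h\le D,\qquad \max(|B|,D^{\kappa-1})\le Qn^{-3\theta}. \tag{10}$$

For $\kappa=2$, a component is *simple* if all its nodes have degree 2. For $\kappa\ge3$, it is simple if it is a single node of degree $\kappa$. All other components are *complex*. A defect is simple or complex if all its components are.

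### C. An upper bound for simple defects

The *species* $\pi$ of a simple component records its shape and the fixed nodes to which it is attached. Its *activity* is

$$\omega_\pi=x^j\prod_v\frac{y_v}{\sqrt L}\quad(\kappa=2),\qquad \omega_\pi=\kappa!\,n_\kappa\prod_v\frac{y_v}{L}\quad(\kappa\ge3). \tag{11}$$

Here $j$ is the number of nodes in the component, and the products run over its attachments, with multiplicity.

The labeling argument above shows that the defects with $t_\pi$ components of each species have total weight at most $\prod_\pi\omega_\pi^{t_\pi}$. Since all their nodes are moved, $t_\pi=1$ is possible only for a *symmetric* species: an unattached path or cycle, or a path with both ends attached to the same node. Summing the geometric series gives the following bound.

**Lemma 1.** *Let $1\le\lambda\le2$, and let $\Pi$ be a set of species with $\lambda\omega_\pi\le1-c$. Then*

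$$\sum_X\lambda^{t(X)}\omega(X)\le\exp\Big[C\sum_{\pi\in\Pi}\omega_\pi^2+C\sum_{\text{symmetric }\pi\in\Pi}\omega_\pi\Big],$$

*where $X$ runs over the simple defects with species in $\Pi$, and $t(X)$ is the number of components.*

### D. An upper bound for complex defects

Let $W_3$ be the set of moved nodes of degree at least 3, and let $\nu$ be its volume.

**Lemma 2.** *Let $y_v\le\min(d_v,Y)$. The complex defects that move no node of $B$ and have a given $\nu$ have total weight at most $(Cn)^\nu$. If $\nu\ge T$, their total weight is at most $n^{-c\nu}$.*

*Proof.* After forgetting the labels of degree-2 nodes, such a defect is a permutation $\sigma$ of $W_3$ and an invariant multiset of *links*. A link starts in $W_3$ and passes through $j\ge0$ moved nodes of degree 2. It is *internal* if it ends in $W_3$. It is *external* if it ends at a fixed node or in a free stub. We treat free stubs as attachments to an extra fixed node $*$ with $y_*=\sqrt L\le Y$.

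The weight is then $\prod_{u\in W_3}d_u!$, times $x^j/L$ for each internal link, times $x^jy_v/L$ for each external link to $v$. Including the node $*$, we have $\sum_v(y_v/Y)^2\le h\le D$.

Fix $\sigma$. For a node $u$ in a cycle of length $\ell\ge2$, define

$$z_u=\frac{\sqrt L}{2}\min\Big(1,\frac{d_u}{\sqrt\nu}\Big)^{1/\ell},\qquad z'_u=\frac{L}{2Y}\Big(\frac{d_u}{D}\Big)^{1/\ell},\qquad \Lambda_u=n\nu^{-1/\ell}.$$

Put $t=z_uz_v/L$ for an internal pair of ends and $t=z'_uy_v/L$ for an external one, so that $t\le1/2$. If $u$ has $i_u$ internal link ends, the weight equals

$$\prod_{u\in W_3}\frac{d_u!}{z_u^{i_u}(z'_u)^{d_u-i_u}}\ \prod_{\text{links}}x^jt.$$

The sum of the second product over all invariant multisets is

$$\prod_o\prod_{j\ge0}\big[1-(x^jt_o)^{|o|}\big]^{-1}\le\exp\Big(C\sum_ot_o^{|o|}\Big),$$

where $o$ runs over the $\sigma$-orbits of pairs of ends. There are three kinds of orbits.

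- At most $\nu$ orbits join opposite nodes of an even cycle, and each contributes at most 1 to the last sum.
- For every other internal orbit, $|o|$ is a multiple of both cycle lengths, so $t_o^{|o|}\le d_ud_v/\nu$. These terms sum to at most $\nu$.
- For an external orbit, $t_o^{|o|}\le(d_u/D)(y_v/Y)^2$. These terms also sum to at most $\nu$.

The sum over multisets is therefore at most $C^\nu$.

Next, the sum of $\nu^{\#\text{cycles}}$ over the permutations of $s$ elements is $\nu(\nu+1)\cdots(\nu+s-1)$. Hence

$$\sum_{\sigma\text{ moving }s\text{ nodes}}\ \prod_u\Lambda_u^{-1}\le\binom{\nu+s-1}{s}, \tag{12}$$

and these bounds add up to at most $4^\nu$ over $s\le\nu$. The total weight is thus at most $C^\nu$ times the largest possible value of $\prod_uF_u$, where

$$F_u=\Lambda_u\,(d_u/z_u)^{i_u}\,(d_u/z'_u)^{d_u-i_u}.$$

Since $d_u\le D\le n^{\beta/2}$ and $\nu\le An$, we have $d_u/z_u\le C(D/\sqrt n)^{1/2}$ and $d_u/z'_u\le2YD/L$. For small $\theta$, both are at most $n^{-c_1}$ with a constant $c_1>0$. Thus $F_u\le n^{1-c_1d_u}$. This proves the first claim, and it gives $F_u\le n^{-c_1d_u/2}$ whenever $d_u\ge2/c_1$.

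It remains to show that $F_u\le n^{-c}$ if $d_u<2/c_1$ and $\nu\ge T$. In this case

$$d_u/z_u\le C\Lambda_u^{-1/2},\qquad d_u/z'_u\le Cn^{2\kappa\theta}R^{-1+\beta/\ell},\qquad c\sqrt n\le\Lambda_u\le n^\theta R^{\kappa-(\kappa-1)/\ell}.$$

It follows that

$$\Lambda_u(d_u/z'_u)^{\kappa+1}\le n^{O(\theta)}R^{-1+2\beta/\ell}\le n^{O(\theta)}R^{\beta-1}\le n^{-c}.$$

So every link end, internal or external, contributes a factor of at most $n^{-c}\Lambda_u^{-1/(\kappa+1)}$ to $F_u$. This suffices if $d_u\ge\kappa+1$.

Otherwise $d_u=\kappa\ge3$, and $u$ has an internal link because its component is complex. That link contributes at most $C\Lambda_u^{-1/2}\le C\Lambda_u^{-2/(\kappa+1)}$. Together with the other $\kappa-1$ links, it gives $F_u\le n^{-c}$. ∎

### E. An upper bound for the defect size

Let $\Omega_B$ be the set of pairs in which $\sigma$ fixes $B$ pointwise. For every $H$, the automorphisms that do so form a subgroup of index at most $|B|!=e^{o(T)}$.

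Call an event *negligible* if its probability under the uniform distribution on $\Omega_B$ is at most $e^{-cT}$. By the index bound, *a property of $H$ that holds outside a negligible event holds whp in the unlabeled CM.*

Let $N$ be the volume of $W$ plus the number of free stubs at fixed nodes, and put

$$N_0=\Big(\sum_{d_v>T}d_v+Q+h^\kappa\Big)\log^2n.$$

By (1) and (10), $N_0\le n^{1-c}$.

**Lemma 3.** *We have $|\Omega|=e^{o(n)}g_0$, and the complement of $\mathcal G=\{N\le N_0\}$ is negligible.*

*Proof.* We sum $\lambda^N$ over $\Omega_B$ using (9), for a constant $\lambda>1$ close to 1. This factor is absorbed by changing $x$ to $\lambda^2x<1$ and $L$ to $L/\lambda^2$. Since $r_v+q_v\le d_v$, replacing $d_v$ by $y_v=\min(d_v,T)$ at the fixed nodes costs a factor of at most $\prod_{d_v>T}n^{d_v}$.

Three sums remain.

- Free stubs occur only if $\kappa=2$. They contribute $\prod_v(1-y_v/\sqrt L)^{-1}=e^{O(Q)}$.
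- Complex components contribute $e^{O(T\log n)}$ by Lemma 2.
- Simple components contribute $e^{O(h^\kappa)}$ by Lemma 1. Indeed, attached species have activity $o(1)$, unattached ones have activity $x^j$, and the two sums in Lemma 1 are $O(h^\kappa)$ and $O(h)$.

Hence $\sum_{\Omega_B}\lambda^N\le g_0\exp[O(N_0/\log n)]$. Both claims follow from $g_0\le|\Omega_B|\le|\Omega|\le|B|!\,|\Omega_B|$ and Markov's inequality. ∎

## IV. Entropy

### A. Microcanonical model

**Theorem 1.** *For admissible degree sequences, uniformly given $a$ and $A$,*

$$S_U=\frac M2\log\frac Me-\sum_{k\ge2}\log\big(n_k!\,k!^{\,n_k}\big)+o(n). \tag{13}$$

*In particular,*

$$S_U=\Big(\frac{\bar k}2-1+p_0+\frac{p_1}2\Big)n\log n+O(n). \tag{14}$$

*Whp, all but $o(n)$ leaves lie in isolated edges, and all but $o(n)$ nodes of degree at least 2 lie in one component.*

*Proof.* Equation (13) follows from (3), (6), and Lemma 3 with $\kappa=2$. By (1), $\sum_v\log d_v!=O(n)$. Also $\sum_{k\ge2}\log n_k!=|V|\log n+O(n)$, since a degree distribution with bounded mean has bounded entropy. The coefficient of $\log n$ in (13) is therefore $M/2-|V|$, which gives (14).

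On $\mathcal G$ there are at most $N_0$ free stubs, which proves the claim about leaves.

For the last claim, condition on the defect and the free stubs. The graph on the fixed nodes is then uniform given its degrees, and on $\mathcal G$ these differ from $(d_v)_{v\in V}$ by $o(n)$ in total. We use the theorem of Bollobás and Riordan [10]. Suppose degree distributions converge, together with their means, to a distribution with finite mean and positive mass on degrees at least 3. Then the fraction of nodes in the largest component of the uniform simple graph is within any fixed $\varepsilon$ of the survival probability of the associated branching process, except with probability $e^{-cn}$.

By (1), every subsequence has a further subsequence on which these hypotheses hold. All limiting degrees are at least 2, so the survival probability is 1. ∎

The conjecture in [1] is thus true exactly when $p_0+p_1\to0$. The Molloy–Reed threshold [11] is absent, since a giant component exists for every admissible sequence. Isolated edges play the role that isolated nodes play in unlabeled Erdős–Rényi graphs [12].

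### B. Canonical model

The canonical unlabeled CM of [1] gives each unlabeled graph $U$ on $n$ nodes a probability proportional to $\exp[\sum_k\alpha_kn_k(U)]$. As in [2], a nonconcave entropy makes it unstable.

**Theorem 2.** *Let the parameters $\alpha_k$ depend on $n$ arbitrarily, subject to $\langle\sum_vd_v^a\rangle=O(n)$ for some $a>1$. Then $\min(p_0+p_1,\sum_{k\ge3}p_k)\to0$ in probability.*

*Proof.* We may assume $a\le2$. Fix $\varepsilon>0$. By Markov's inequality, it suffices to consider degree histograms $\mathbf n$ with $\sum_kk^an_k\le An$, for an arbitrary constant $A$. There are $e^{O(\sqrt n)}$ of them, each with $O(\sqrt n)$ nonzero entries. Take one that has positive probability and in which both fractions are at least $\varepsilon$.

Let $t=\varepsilon/4$ and $z_k=2\lfloor tn_k/2\rfloor$ for $k\ge2$. At the more populated of the degrees 0 and 1, set $z_k$ so that $\sum_kz_k=0$, and set it to zero at the other. Both $\mathbf n\pm\mathbf z$ are admissible, and $\sum_{k\ge2}kz_k=tM-o(n)$.

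The second difference of $u\log u$ with step $tu$ is $u\chi(t)$, where $\chi(t)=(1+t)\log(1+t)+(1-t)\log(1-t)$ is positive and increasing. Equation (13) and Stirling's formula therefore give

$$S_U(\mathbf n+\mathbf z)+S_U(\mathbf n-\mathbf z)-2S_U(\mathbf n)\ge\chi(t)\,(M/2-|V|)-o(n)\ge cn.$$

The parameters $\alpha_k$ cancel in this combination, so
$$\Pr(\mathbf n)^2\le e^{-cn}\Pr(\mathbf n+\mathbf z)\Pr(\mathbf n-\mathbf z)\le e^{-cn}.$$
Summing over the histograms completes the proof. ∎

If the prescribed expected degree distribution has positive fractions of both kinds of nodes, the model can match it only by mixing macroscopically different networks.

## V. Hubs

Let $\hat d_v$ be the number of different neighborhoods among the neighbors of $v$. This is the degree of $v$ when twins are counted once.

**Theorem 3.** *Let the degree sequence be admissible with minimum degree $\delta$. If $\delta\ge2$, assume also that it is scale-free with $2<\gamma<2+1/(\delta-1)$. Then whp in the unlabeled CM, uniformly over all nodes $v$,*

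$$\hat d_v=\min(d_v,K)+o(K),$$

*with $K$ given by (4). If $\delta=1$, then $v$ is adjacent to $\max(d_v-K,0)+o(K)$ leaves. If $\delta\ge2$, then at least $d_v-K-o(K)$ neighbors of $v$ have degree $\delta$, have a twin, and are adjacent only to nodes of degree at least $(1-o(1))K$.*

The proof occupies this section. We take $\kappa=\max(\delta,2)$, so that $K\sim Q$, and work in $\Omega_B$. Nodes outside $B$ have degree $o(K)$, so only $v\in B$ matters. Let $f_v$ be the number of neighbors of $v$ in $H$ that lie outside $B$ and are fixed by $\sigma$. We first determine $f_v$, and then compare it with $\hat d_v$.

### A. Dissolving a defect

Each operation below starts from a pair in $\mathcal G$ and makes $O(N_0)$ successive choices. A node is *fresh* if its distance in the original graph from $B\cup W$, and from all nodes chosen earlier, is at least 4. An edge is fresh if both its ends are.

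Since $N_0\le n^{1-c}$, at every step there are at least $L=(1-o(1))M$ fresh oriented edges. If $\delta\ge2$, there are also $(1-o(1))n_\delta$ fresh nodes of degree $\delta$. From here on, weights use this $L$ and $x=2n_2/L$.

To *dissolve* an invariant union of components $X$, delete its edges and make $\sigma$ fix its nodes. List the $|\mathbf r|$ open stubs in a fixed order, with those of $X$'s own nodes last. For each consecutive pair of stubs, at $u$ and $v$, replace a fresh oriented edge $ww'$ by $uw$ and $vw'$. If $|\mathbf r|$ is odd, then $X$ had a free stub, and the last stub stays free.

The result is again in $\mathcal G$. Given $X$, the operation is undone by naming the new neighbor at each stub. So if we select one $X$ in each pair of an event $\mathcal E\subseteq\mathcal G$, double counting gives

$$\Pr(\mathcal E)\le n\Big\langle\mathbf 1_{\mathcal G}\sum_XL^{-|\mathbf r|/2}\prod_{u\in X}d_u!\prod_{v\notin X}(f_v)_{r_v}\Big\rangle. \tag{15}$$

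The inner sum runs over the selected defects whose dissolution can produce the current pair. Each summand is at most $\omega(X)$ with $y_v=f_v$.

### B. An upper bound for fixed neighbors

**Lemma 4.** *Let $S_1,\dots,S_m$ be $\delta$-element subsets of $B$. Let $\mathbf r=\sum_it_i\mathbf 1_{S_i}$, with positive integers $t_i$ and $|\mathbf r|=O(N_0)$. Then*

$$\Big\langle\mathbf 1_{\mathcal G}\prod_v(f_v)_{r_v}\Big\rangle\le n^m\,[(1+o(1))K]^{|\mathbf r|}. \tag{16}$$

*Proof.* The product counts the ways to list, for each $v$, $r_v$ distinct edges $vu$ with $u\notin B$ fixed. Delete the listed edges.

If $\delta=1$, leave the stubs at the hubs free, which is allowed since $N_0\ll n_1$. Reconnect the nodes $u$ two at a time through fresh edges, as in dissolution. Each such step has at least $L$ choices, and it is undone by naming two oriented edges, in at most $M^2$ ways. A possible unpaired node $u$ keeps a free stub and costs a factor $n$. As $M^2/L\approx K^2$, this gives (16).

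If $\delta\ge2$, do the following $t_i$ times for each $i$. Take the next listed edge $vu_v$ for each $v\in S_i$. Choose a fresh node $w$ of degree $\delta$, and index its neighbors as $w_v$, $v\in S_i$. Replace the edges $ww_v$ by $wv$ and $u_vw_v$. There are $(1-o(1))\delta!\,n_\delta$ choices.

The $t_i$ nodes $w$ are now twins, and we add them to $\sigma$ as one cycle, in the order chosen. To undo everything, name the first node of each of the $m$ cycles and the $|\mathbf r|$ oriented edges $u_vw_v$. There are at most $n^mM^{|\mathbf r|}$ ways to do so. As $M^\delta/(\delta!\,n_\delta)=K^\delta$, this gives (16). ∎

We also need a bound for vectors that are not sums of $\delta$-sets. For any $\mathbf r$ supported on $\{v:d_v>Y\}$ with $|\mathbf r|\le N_0$, we claim that

$$\Big\langle\mathbf 1_{\mathcal G}\prod_v(f_v)_{r_v}\Big\rangle\le(2n)^{|B|}\,Y^{|\mathbf r|}. \tag{17}$$

For $\delta=1$ this is immediate from (16). For $\delta\ge2$, we complete $\mathbf r$ using smaller hubs as partners.

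By (2), $\sum_vd_v^{\gamma-1}\le n^{1+o(1)}$, and $\gamma<\gamma_c$ implies $Q^{\gamma-1}\le n$. It follows that $h\le n^{o(1)}RQ^{2-\gamma}$ and $N_0\le n^{1+o(1)}T^{2-\gamma}$. Put $Y_0=Qn^{-2\theta}$. The number of nodes with degrees in $[3Y_0,Y]$ is
$$n^{1+o(1)}Y_0^{1-\gamma}\gg N_0/Y_0.$$
All of them lie in $B$. On $\mathcal G$, at most $N_0/Y_0$ of them have more than $Y_0$ moved neighbors, and by (10) the rest have $f_v\ge Y_0$.

So on $\mathcal G$ there is a set $P$ of $(\delta-1)\lceil4N_0/Y_0\rceil$ such nodes with $f_v\ge Y_0$. For each of the at most $2^{|B|}$ possible sets $P$, split $P$ into groups of size $\delta-1$. Assign the units of $\mathbf r$ consecutively to these groups, at most $Y_0/2$ to each. Adding each unit's group to its hub gives a vector as in Lemma 4, with $m\le|B|$.

On the event that $f_v\ge Y_0$ throughout $P$, the added falling factorials have product at least $(Y_0/2)^{(\delta-1)|\mathbf r|}$. Since $(2K)^\delta/(Y_0/2)^{\delta-1}\le Y$, summing (16) over $P$ proves (17).

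Now fix a small $\varepsilon>0$. Outside a negligible event, the following hold.

**(a)** *Every $\delta$-set $S$ with $f_v\ge K/2$ on $S$ satisfies $\prod_{v\in S}f_v\le(1+\varepsilon)K^\delta$.*

This follows from (16) with $\mathbf r=T\mathbf 1_S$, Markov's inequality, and a union bound over $S$. In particular, the set $B^+=\{v:f_v>(1+\varepsilon)K\}$ has at most $\delta-1$ nodes.

**(b)** *Every $v\in B$ has fewer than $T$ neighbors in complex components.*

Otherwise the union $X$ of the complex components has $\nu\ge T$. Apply (15) to $X$, using (17) at nodes with $d_v>Y$ and $(f_v)_{r_v}\le d_v^{r_v}$ elsewhere. Lemma 2 bounds the probability by $n(2n)^{|B|}\sum_{\nu\ge T}n^{-c\nu}$, which is negligible.

### C. A lower bound for fixed neighbors

Call a simple component *saturated* if $\delta\ge2$, it is a single node, and all its neighbors $v$ have $f_v\ge(1-2\delta\varepsilon)K$. Call it *subcritical* if it is neither saturated nor attached to $B^+$. Outside a negligible event, we also have the following.

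**(c)** *Every $v\in B$ is attached to fewer than $T$ subcritical components.*

Suppose $v$ is attached to at least $T$. These components are permuted by $\sigma$, and we collect whole cycles of them until we have at least $T$. If we overshoot $T+2$, we compose $\sigma$ with an exchange of two components in the last cycle. This splits that cycle into two of length at least 2, and keeping one of them gives exactly $T+1$ components. The change preserves $W$, and at most $n^{O(1)}$ pairs have the same image under it.

Dissolve the collected components. This changes each $f_u$ by $o(K)$. By (4) and (11), the activity of a collected species, with $y$ equal to the new $f$, is at most

- $x(1+\varepsilon)^2+o(1)$, if $\delta=1$, or if $\delta=2$ and the component has at least two nodes;
- $(1-2\delta\varepsilon)(1+\varepsilon)^{\delta-1}+o(1)$, otherwise.

Both bounds are at most $1-\varepsilon$ for small $\varepsilon$.

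All these species are attached to $v$, and each of their attachments $u$ has $y_u\le\min(d_u,2K)$. Their squared activities therefore sum to $O(h^{\kappa-1})$, and the activities of the symmetric ones sum to $O(1)$. By (15) and Lemma 1 with $\lambda=1+\varepsilon$, the probability is at most
$$n^{O(1)}(1+\varepsilon)^{-T}e^{O(h^{\kappa-1})}.$$
This is negligible by (10), also after summing over $v$.

**(d)** *Every $v\in B$ with $f_v\le(1-\varepsilon)K$ has fewer than $2T$ free stubs.*

Only $\delta=1$ needs proof. Fill $2T$ free stubs of $v$ through $T$ fresh edges. There are at least $L^T$ ways to do this, and at most $[(1-\varepsilon)K+2T]^{2T}$ ways to undo it. The ratio is at most $e^{-cT}$.

We next show that $B^+$ is empty, which for $\delta=1$ is already contained in (a). Let $\delta\ge2$. The simple components attached to $B^+$ have $O(d_1)$ attachments in total. By (2) and $\gamma<\gamma_c$, the number of nodes of degree at least $2K$ is $n^{1+o(1)}Q^{1-\gamma}\gg d_1/K$. Hence some such node $v\notin B^+$ has fewer than $K/2$ neighbors in these components.

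This node has at most $(1+\varepsilon)K+|B|$ fixed neighbors. By (b) and (c), it has at most $3T$ neighbors in complex or subcritical components. It must therefore have a saturated neighbor, so there are $\delta$ nodes with $f\ge(1-2\delta\varepsilon)K$. Applying (a) to $\delta-1$ of them and to a node with the largest $f$ gives

$$\max_uf_u\le(1+\varepsilon)(1-2\delta\varepsilon)^{1-\delta}K.$$

This holds for every small $\varepsilon$. Using it with a smaller value, we conclude that $B^+$ is empty outside a negligible event.

Now every $v\in B$ satisfies

$$d_v=f_v+s_v+o(K), \tag{18}$$

where $s_v$ counts its leaves if $\delta=1$ and its saturated neighbors if $\delta\ge2$. We have $f_v\le\min(d_v,(1+\varepsilon)K)$. If $f_v<(1-2\delta\varepsilon)K$, then $s_v=o(K)$, by (d) or by the definition of saturation. Therefore

$$f_v=\min(d_v,K)+O(\varepsilon K). \tag{19}$$

A saturated node has only fixed neighbors, so its image under $\sigma$ is its twin. Since $\varepsilon$ is arbitrary, (18) and (19) prove the last two claims of Theorem 3.

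### D. From fixed neighbors to distinct neighbors

Condition on $H$, and on $\sigma$ up to permutations within the twin classes contained in $V\setminus B$. This determines the number $I_v$ of such classes that are adjacent to $v$ and mapped to themselves. On these classes, $\sigma$ acts by independent uniform permutations.

Thus $f_v$ is a sum of $I_v$ independent fixed-point counts, each with mean 1 and all factorial moments at most 1. By the Chernoff bound, $|f_v-I_v|\le\varepsilon(I_v+K)$ for all $v\in B$, outside a negligible event.

Any other twin class adjacent to $v$ lies in $B$, or is the class of $v$'s leaves, or consists of moved nodes that are not saturated. By (b) and (c), there are $o(K)$ such classes. Hence $\hat d_v=f_v+O(\varepsilon K)$, and (19) completes the proof of Theorem 3. ∎

## VI. Equivalence of the labeled and unlabeled models

Let $d_{\rm TV}$ be the total variation distance between the unlabeled CM and the isomorphism class of a labeled CM graph.

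**Theorem 4.** *Let the degree sequence be scale-free with minimum degree $\delta$ and exponent $\gamma>2$. For $\delta\ge2$, put $\gamma_c=2+1/(\delta-1)$.*

1. *If $\delta\ge3$ and $\gamma>\gamma_c$, then $d_{\rm TV}\to0$, both models are asymmetric whp, and $e^{S_U}\approx g(\mathbf d)/\prod_kn_k!$. The same holds for any admissible sequence with minimum degree $\delta\ge3$ and $\sum_vd_v^2\le n^{2-2/\delta-c}$.*
2. *If $\delta\ge2$ and $\gamma<\gamma_c$, then $d_{\rm TV}\to1$, and both models are symmetric whp.*
3. *If $\delta=1$, then $d_{\rm TV}\to1$.*
4. *If $\delta=2$ and $\gamma>3$, then $d_{\rm TV}$ is bounded away from 0.*

### A. Equivalence above the critical exponent

For $\delta\ge3$ and $\gamma>\gamma_c$, condition (2) implies the stated bound on $\sum_vd_v^2$. All claims of part 1 follow from $|\Omega|\approx|\mathcal H|$. By (9), it suffices to show that the nonempty defects have total weight $o(1)$ with $y_v=d_v$. We adapt the proof of Lemma 2, now allowing hubs to move.

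Fix a small $\theta>0$ and a permutation $\sigma$ that moves $s$ nodes. Call a moved node *low* if its degree is at most $4/\theta$, and *high* otherwise. With $\ell$ the cycle length of $u$, put $\Lambda_u=ns^{-1/\ell}$ and

$$z_u=\begin{cases}\min\big(\sqrt L\,s^{-1/(2\ell)},\,n^{1/\delta+\theta}\big),&u\text{ low},\\ d_un^\theta,&u\text{ high},\\ d_u,&u\text{ fixed}.\end{cases}$$

Since graphs are simple, the total weight for this $\sigma$ is at most

$$\prod_{u\in W}\frac{d_u!}{z_u^{d_u}}\ \prod_o\big(1+t_o^{|o|}\big).$$

Here $o$ runs over the orbits of node pairs $uv$ that meet $W$, and $t_o=z_uz_v/L$.

As in Lemma 2, pairs of low nodes contribute at most $e^{2s}$ to the second product. A pair of high nodes exchanged by $\sigma$ contributes at most $n^2$. Every other orbit has $|o|\ge2$, so

$$\log(1+t^{|o|})\le\tfrac{|o|}2\log(1+t^2)\le|o|\min(t^2,t^a).$$

Summing over the nodes $v$ that are not low, we get, for small $\theta$,

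$$\sum_v(z_uz_v/L)^2\le Cn^{2/\delta+4\theta-2}\sum_vd_v^2\le1\qquad(u\text{ low}),$$

$$\sum_v(z_uz_v/L)^a\le Cd_u^a\,n^{1-a+2a\theta}\le d_u\qquad(u\text{ high}).$$

The last step uses $d_u\le(An)^{1/a}$.

The weight is therefore at most $\prod_{u\in W}F_u/\Lambda_u$, where $F_u=C\Lambda_uz_u^{-\delta}$ for low nodes and $F_u=Cn^2(en^{-\theta})^{d_u}$ for high nodes. Both are at most $n^{-c}$, since $\delta\ge3$ and $\Lambda_u\ge\sqrt n$. By (12) with $\nu=s$, the sum over all $\sigma\ne\mathrm{id}$ is at most $\sum_{s\ge2}(4n^{-c})^s=o(1)$. This proves part 1.

### B. Inequivalence below the critical exponent

Labeled hubs do not saturate. Let $v$ be the largest hub, and take a labeled graph with $\hat d_v\le2K$. Choose an edge $vu$ and an oriented edge $ww'$ at distance at least 4 from $v$, and replace them by $vw$ and $uw'$. There are $(1-o(1))d_1M$ choices.

In the new graph, $\hat d_v\le2K+1$. Moreover $w$ has no twin, because it keeps a neighbor far from $v$. So there are at most $(2K+1)M$ ways to undo the switch, and
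$$\Pr(\hat d_v\le2K)=O(K/d_1)\to0$$
in the labeled CM. By Theorem 3, the same event holds whp in the unlabeled CM.

Unlabeled networks have twins by Theorem 3. For labeled ones, let $S$ be the $\delta$ largest hubs, and take a graph in which at most one node has neighborhood $S$. Apply one step of the switching in Lemma 4, with $u_v\notin S$ and with $w$ far from $S$. There are at least $cn\prod_{v\in S}d_v$ ways to do so, and at most $2M^\delta$ ways to undo it. Such graphs therefore have probability $O(K^\delta/\prod_{v\in S}d_v)\to0$. This proves part 2.

### C. Inequivalence due to low degrees

Let $\delta=1$, and apply (5) to the full sequence, leaves included. For fixed $k$, the $k$th factorial moment of the number of isolated edges in the labeled CM is at most $(1+o(1))[n_1^2/(2\bar kn)]^k$. Since $n_1/(\bar kn)\le1-c$, the probability of having $n_1/2-o(n)$ isolated edges is at most $(1-c)^k+o(1)$ for every $k$. With Theorem 1, this proves part 3.

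Let $\delta=2$, $\gamma>3$, and $x=2n_2/M$. The unlabeled CM contains an isolated hexagon with exactly the same probability as it contains two isolated triangles. Indeed, both events correspond bijectively to the unlabeled graphs with six fewer nodes of degree 2.

In the labeled CM, (7) shows that a given node of degree 2 lies in a triangle with probability $O[(\sum_vd_v^2)^2/M^3]=o(1)$. Otherwise it can be suppressed, leaving a simple graph with a marked edge. Deleting such a node from the sequence thus multiplies $g$ by $(2+o(1))/M$.

It follows that the expected numbers of isolated hexagons, pairs of them, and pairs of isolated triangles are asymptotic to $x^6/12$, $x^{12}/288$, and $x^6/72$. The labeled probabilities of the two events differ by at least $x^6/12-x^{12}/288-x^6/72-o(1)\ge c$. This proves part 4. ∎

## VII. Conclusions

For scale-free degrees with a noncritical exponent, the labeled CM can replace the unlabeled one in all statistical tests exactly when $\delta\ge3$ and $\gamma>2+1/(\delta-1)$. Outside this range, we found three ways in which the replacement fails:

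- leaves separate from the network in pairs, which changes the leading entropy term and the giant component;
- nodes of degree 2 change the statistics of small components;
- below the critical exponent, hubs fill their excess links with twins.

When $\delta=1$, the cutoff has a familiar value. After the leaves are removed, no node has degree above $(1+o(1))\sqrt M$. This is the structural cutoff, which is often imposed by hand to keep labeled scale-free networks uncorrelated [13]. In the unlabeled CM it follows from entropy maximization alone.

The difference matters for inference. Stars and bicliques account for much of the symmetry observed in real networks [14]. An excess of them around the largest hubs would be significant against the labeled CM, while the unlabeled CM can predict it from the degrees.

Several problems remain open. For $\delta\ge2$ we have not treated $\gamma=\gamma_c$, where the largest hubs are of the order of the cutoff and their individual degrees should matter. We have also not identified the phases that the canonical model mixes, or given an algorithm that samples unlabeled networks with saturated hubs.

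## References

1. J. Paton, H. Hartle, H. Stepanyants, P. van der Hoorn, and D. Krioukov, *Entropy of labeled versus unlabeled networks*, Phys. Rev. E **106**, 054308 (2022).
2. O. Evnin and D. Krioukov, *Ensemble inequivalence and phase transitions in unlabeled networks*, arXiv:2411.02739.
3. B. Bollobás, *The asymptotic number of unlabelled regular graphs*, J. London Math. Soc. **26**, 201 (1982).
4. B. D. McKay and N. C. Wormald, *Automorphisms of random graphs with specified vertices*, Combinatorica **4**, 325 (1984).
5. L. Brick, P. Gao, and A. Southwell, *The threshold of symmetry in random graphs with specified degree sequences*, SIAM J. Discrete Math. **37**, 94 (2023).
6. L. A. Goldberg and M. Jerrum, *Randomly sampling molecules*, SIAM J. Comput. **29**, 834 (1999).
7. J. D. Dixon and H. S. Wilf, *The random selection of unlabeled graphs*, J. Algorithms **4**, 205 (1983).
8. B. D. McKay, *Subgraphs of random graphs with specified degrees*, Congr. Numer. **33**, 213 (1981).
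9. P. Gao and Y. Ohapkin, *Subgraph probability of random graphs with specified degrees and applications to chromatic number and connectivity*, Random Struct. Algorithms **62**, 911 (2023).
10. B. Bollobás and O. Riordan, *An old approach to the giant component problem*, J. Combin. Theory Ser. B **113**, 236 (2015).
11. M. Molloy and B. Reed, *A critical point for random graphs with a given degree sequence*, Random Struct. Algorithms **6**, 161 (1995).
12. T. Łuczak, *How to deal with unlabeled random graphs*, J. Graph Theory **15**, 303 (1991).
13. M. Boguñá, R. Pastor-Satorras, and A. Vespignani, *Cut-offs and finite size effects in scale-free networks*, Eur. Phys. J. B **38**, 205 (2004).
14. B. D. MacArthur, R. J. Sánchez-García, and J. W. Anderson, *Symmetry in complex networks*, Discrete Appl. Math. **156**, 3525 (2008).
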